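# A Tight Lower Bound for s-t Paths Using Min-Sum with Damping and Fair Schedules

Claude

*Autonomous unpublished manuscript*

***Abstract*— Ruozzi and Tatikonda proved that min-sum finds a unique shortest s-t path of weight $W$ in about $W^2/(\epsilon w_{min})$ iterations, where $\epsilon$ is the gap to the second best path and $w_{min}$ is the least edge weight. They left open whether this bound can be reduced. We show that its order cannot be reduced, even by damping or by any schedule that updates all messages at comparable rates. For each fixed bound on the ratio of these rates, we construct graphs with $\epsilon\le w_{min}$ on which every such run takes $\Omega(W^2/(\epsilon w_{min}))$ steps, even if the updates and the damping are chosen with full knowledge of the instance. When steps are weighted by their size, a matching upper bound holds. Sweeping the messages in random order saves at most a factor polylogarithmic in $W/w_{min}$ in the worst case.**

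## I. Introduction

When the min-sum algorithm converges slowly, there are two standard remedies:

1) Damping, in which a message moves only part of the way to its new value.
2) Scheduling, in which different messages are updated at different times.

This paper asks how much they can help for shortest paths. Let $G=(V,E)$ be a directed graph with positive weights and a unique shortest s-t path $P^*$ of weight $W$. Let $w_{min}$ be the least edge weight, and let the second best path have weight $W+\epsilon$. Ruozzi and Tatikonda [1] showed that min-sum is correct after
$$\frac{W^2}{\epsilon w_{min}}+\frac{W}{w_{min}}$$
iterations, however large $G$ is, and they left the tightness of this bound open. Convergence was later extended to min-cost flow [2] and to other linear programs [3].

The closest lower bounds are those of Brunsch et al. [4] for matching and flow and of Holldack [5] for the assignment problem. Both concern the undamped parallel algorithm, and both rest on an oscillation around a single cycle. The same idea shows that the bound of [1] is tight for that algorithm, including its leading constant. However, damping removes the oscillation and speeds up this example exponentially (Proposition 4.1).

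Damping is also very effective in experiments [6], and it provably gives convergence on certain graphs with several cycles [7]. Asynchronous updates have been analyzed for contracting systems [8] and for $b$-matchings [9]. One might therefore expect these remedies to remove the factor $1/\epsilon$. We show that they do not.

### A. Fair Runs

In step $n$ of a *run*, each message $x$ is replaced by $(1-\alpha_x^n)x+\alpha_x^n\hat x$. Here the *target* $\hat x$ is the value that min-sum computes from the current messages, and $\alpha_x^n\in[0,1]$ is the *step size*. Messages start at 0 unless we say otherwise. The *clock* of the run is
$$T_n=\sum_{i<n}\max_x\alpha_x^i\le n .$$

***Definition** 1.1:* A run is *$B$-fair* if its steps can be divided into consecutive finite intervals, called *epochs*, such that in each epoch the clock advances by at most $B$ and the step sizes of every message sum to at least 1.

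Plain min-sum is 1-fair. Any sequence of step sizes that is common to all messages and has infinite sum gives a 2-fair run. If every message is updated at least once in every $D$ steps, with step size at least $\alpha$, the run is $D\lceil1/\alpha\rceil$-fair. This last condition is the bounded waiting assumption of partially asynchronous iterations [11]. The step sizes are otherwise unrestricted, so they may be random, adaptive, or optimized for the instance.

***Theorem** 1.2:* Let $B\ge1$ be an integer.

(a) For every integer $\ell\ge2$ and every $0<\epsilon\le1$ with $\ell/\epsilon\ge3\cdot10^4B^3$, there is an instance with $O(B^2\ell)$ vertices, $w_{min}=1$, $W=\Theta(B^3\ell)$ and gap $\epsilon$ on which every $B$-fair run has a wrong estimate at some step with
$$T_n\ge \frac{c\,W^2}{B^5\epsilon w_{min}} .$$
Here $c>0$ is an absolute constant.

(b) On every instance with a unique shortest path, every $B$-fair run has only correct estimates once
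$$T_n>\frac{15B\,W^2}{\min(\epsilon,w_{min})\,w_{min}} .$$

Thus, for fixed $B$ and $\epsilon\le w_{min}$, the best fair run and the worst fair run have the same worst-case order. Fixing $\ell$ and letting $\epsilon\to0$ gives one graph on which all $B$-fair runs take time exponential in the bit length of the weights.

The lower bound comes from a race. A short cycle near $s$ drives the messages there down, and a short cycle near $t$ drives them up. Each side stops only when it hears from the other, and the news always arrives late, so the two sides overshoot. Three nearly tied paths at each end then act as a latch, which releases the overshoot at a rate proportional to $\epsilon$. The slow movement of prices around short cycles is familiar from Bertsekas's auction algorithm [10]. To our knowledge, the race and the latch are new.

Section II rewrites min-sum in terms of prices. Section III proves Theorem 1.2 and treats random update orders. Section IV shows that on a single cycle damping can be exponentially faster or exponentially slower than plain min-sum.

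## II. Shortest s-t Paths and Prices

We use the factor graph of [1]. Each edge has a variable $X_e\in\{0,1\}$ of cost $w_eX_e$. Each vertex $a$ has a factor requiring its outflow minus its inflow to equal $[a=s]-[a=t]$. Let $\partial a$ be the set of edges incident to $a$.

### A. Min-Sum in Terms of Prices

Only the difference between the two entries of a message matters. For $e\in\partial a$, let $\sigma=1$ if $e$ leaves $a$ and $\sigma=-1$ otherwise. Define the *prices* at $a$ by
$$p_{a,e}=\sigma\,[m_{a\to e}(1)-m_{a\to e}(0)],\qquad q_{a,e}=-\sigma\,[m_{e\to a}(1)-m_{e\to a}(0)],$$
and put $k_a=\operatorname{indeg}(a)+[a=s]-[a=t]$.

Write $Z_f=X_f$ for edges leaving $a$ and $Z_f=1-X_f$ for edges entering $a$. The constraint at $a$ becomes $\sum_fZ_f=k_a$, and the message from $f$ equals $-q_{a,f}Z_f$ up to a constant. The minimization at $a$ therefore selects the largest incoming prices, as it does for $b$-matchings [9]. This gives the following form of the algorithm.

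**Min-Sum Targets and Estimates:**

1) The target of $p_{a,e}$ is the $k_a$-th largest of the prices $q_{a,f}$ with $f\in\partial a-\{e\}$.
2) For $e=(a,b)$, the target of $q_{b,e}$ is $p_{a,e}+w_e$, and the target of $q_{a,e}$ is $p_{b,e}-w_e$.
3) For $e=(a,b)$, let $\beta_e=w_e+p_{a,e}-p_{b,e}$. The estimate of $X_e$ is 1 if $\beta_e<0$, is 0 if $\beta_e>0$, and is undecided otherwise.

The target in 1) is $+\infty$ if $k_a=0$ and $-\infty$ if $k_a=|\partial a|$. We set $0\cdot\infty=0$. Two steps of plain min-sum make one iteration, that is, one level of the computation tree in [1].

On $e=(a,b)$ we call $p_{a,e},q_{b,e}$ the *forward* prices and $p_{b,e},q_{a,e}$ the *backward* prices. Reversing every edge, exchanging $s$ and $t$, and negating every price maps runs to runs. We call this the *mirror* symmetry.

### B. Averaging

In an epoch, $\prod_n(1-\alpha_x^n)\le e^{-1}<1/2$ for every $x$. So if the targets of $x$ stay at most $\lambda$ during an epoch, the excess $(x-\lambda)^+$ is at least halved. We call this *halving*.

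***Lemma** 2.1:* The following hold on any interval of steps on which their hypotheses hold.

(i) If two runs have the same step sizes and their weights differ by at most $\delta$, then the largest difference between their prices grows by at most $\delta$ per unit of clock.

(ii) Let $\phi^n$ be nonincreasing and fall by at most $\Lambda$ in each epoch. If $x^0\le\phi^0$ and the target of $x$ at each step $n$ is at most $\phi^n$, then $x^n\le\phi^n+3\Lambda$.

(iii) Suppose that $z_0^n\le0$ and
$$z_j^{n+1}\le(1-\alpha_j^n)z_j^n+\alpha_j^nz_{j-1}^n\qquad(1\le j\le N),$$
where each $\alpha_j$ is the step size sequence of some price. If initially all $z_j\le Z$, with $Z\ge0$, then $z_j\le2^j(3/4)^iZ$ at all steps after $i$ complete epochs.

*Proof:* (i) Order statistics are 1-Lipschitz in the maximum norm. So corresponding targets differ by at most the current difference plus $\delta$.

(ii) Let $E_i$ be the value of $(x-\phi)^+$ at the start of epoch $i$. Halving gives $E_{i+1}\le E_i/2+\Lambda$, so $E_i\le2\Lambda$. Within epoch $i$ we have $x\le\phi+E_i+\Lambda$.

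(iii) The case $i=0$ is clear. Suppose the bound holds for $i$, and put $Y=2^{j-1}(3/4)^iZ$. Then $z_{j-1}\le Y$ and $z_j\le2Y$. By halving, $z_j\le3Y/2$ after one more epoch and at all later steps. ■

## III. Convergence Time of Fair Runs

Fix integers $B\ge1$ and $\ell\ge2$, and put
$$K=B\ell,\qquad h=200BK,\qquad M=100Bh .$$
The graph $G_{B,\ell}$ of Figure 1 consists of the following internally disjoint pieces:

1) A *left bundle* of three paths from $s$ to $u$ and a *right bundle* of three paths from $v$ to $t$. Each of these paths has $\ell$ edges.
2) Two cycles, $u\to u'\to u$ and $v\to v'\to v$.
3) Two paths $Q_1,Q_2$ from $u$ to $v$, each with $h$ edges.

```
               u'                v'
    .-->--.    ||   .-- Q1 -->.  ||    .-->--.
  s --->------ u --<           >- v ------>--- t
    '-->--'         '-- Q2 -->'        '-->--'
```
Fig. 1. The graph $G_{B,\ell}$. Double bars are cycles of length two.

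The base weights $w^0$ equal 1, except on the first and last edges of $Q_1$ and $Q_2$. These have weight $M$ on $Q_1$ and $M+K$ on $Q_2$. Put $L=w^0(Q_1)=2M+h-2$. The shortest paths have weight $W=L+2\ell$, and
$$2M\le W\le5\cdot10^4B^3\ell .$$
Every s-t path through $Q_2$ has weight $W+2K$. The weighted graph is its own mirror image.

***Theorem** 3.1:* Give $G_{B,\ell}$ any weights with $|w_e-w_e^0|\le\delta\le1/2$, and start from any prices of absolute value at most $K$. Then every $B$-fair run estimates $X_e=1$ for all $e\in Q_2$ at every step with
$$T_n\ge5BW\quad\text{and}\quad\delta T_n\le10K .$$
It suffices that the run be divided into epochs until its clock reaches $5BW$.

*Proof:* We first treat the weights $w^0$ with zero initial prices. All prices in this graph are finite.

The *left part* consists of the prices on the left bundle, the prices on the cycle through $u'$, and the two prices $p_{u,e}$ on the first edges of $Q_1,Q_2$. The *right part* is its mirror image.

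Put $N=2h-1$. On either path $Q_i$, list the backward prices from $v$ to $u$ as $x_0,\dots,x_N$. Then $x_0$ is in the right part, and $x_N$ is the price that $u$ receives from $Q_i$. Let $y_j$ be $x_j$ plus the weight of the part of $Q_i$ from the vertex holding $x_j$ to $v$. For $j\ge1$, the target of $y_j$ is $y_{j-1}$.

The vertex $u$ receives seven prices:

- $c_1,c_2,c_3$ from the bundle;
- a forward price $f$ and a backward price $g$ from its cycle;
- the two prices $x_N$.

Since $k_u=4$, each target at $u$ is the fourth largest of six of these.

**1) The first epoch.** At most two of the six numbers lie outside the left part. So each target at $u$ lies between the least and the greatest left price. All other left targets are within 1 of a left price. By induction, the left prices have absolute value at most $T_n$, and so do the right prices.

At the end of the first epoch we therefore have, on both paths,
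$$x_j\le B,\qquad y_j\ge-B,\qquad x_N\le B-M/2. \tag{1}$$
The last bound follows by halving, since the targets of $x_N$ were at most $B-M$. The mirror bounds hold as well.

At this moment we reset the left and right parts to 0 and continue with the same step sizes. By Lemma 2.1(i), the new run stays within $B$ of the old one. In steps 2 through 7 we study the new run, restarting its step count and its clock at 0.

In these steps we also add to each price on the left bundle the distance from its vertex to $u$, and we make the mirror shift on the right. The shifted left bundle prices start in $[0,\ell]$. Away from $u$, the target of each is either a copy of the preceding price or, at $s$, the larger of two bundle prices.

**2) The latch.** List the backward prices on the cycle through $u'$ as
$$g_1=p_{u,(u',u)},\quad g_2=q_{u',(u',u)},\quad g_3=p_{u',(u,u')},\quad g_4=g .$$
The targets of $g_2,g_3,g_4$ are $g_1-1$, $g_2$ and $g_3-1$.

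Let $\mathcal R$ be the left part without the four forward prices on this cycle, and let $\mathcal R'$ be its mirror image. Only three of the prices received by $u$ lie outside $\mathcal R$, namely $f$ and the two $x_N$. So every target at $u$ is at most $\max\mathcal R$. The same is clear for the other targets in $\mathcal R$. Hence, for any step sizes,
$$\max\mathcal R\text{ never increases, and }\min\mathcal R'\text{ never decreases.} \tag{2}$$

**3) The race.** Let $\bar g$ be the mirror of $g$. Let $\tau$ be the first step at which $x_N>g$ on one of the two paths, or the mirror inequality holds. For now, $\tau$ may be infinite. Define the slacks
$$d_1=g_1-g_4,\quad d_2=g_2-g_1+1,\quad d_3=g_3-g_2,\quad d_4=g_4-g_3+1 .$$
They always sum to 2.

We claim that up to step $\tau$ the slacks are nonnegative and every left price other than $g_1,\dots,g_4$ is at least $g$. This is true at step 0. Suppose it is true at a step $n<\tau$. Then
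$$c_1,c_2,c_3,f\ \ge\ g\ \ge\ x_N\quad\text{for both paths}. \tag{3}$$
So the target of $p_{u,e}$ equals $g$ when $e$ enters $u$, and it equals $\min(c_1,c_2,c_3,f)$ when $e$ leaves $u$. In particular, the target of $g_1$ is $g_4$.

Writing $\alpha_i$ for the step size of $g_i$, we see that $g_i$ falls by $\alpha_id_i$. Thus $d_i$ becomes $(1-\alpha_i)d_i+\alpha_{i-1}d_{i-1}\ge0$, with indices modulo 4. All other left targets are at least $g$, and $g$ does not increase. This proves the claim.

Up to step $\tau$, the $g_i$ and their targets are therefore nonincreasing. In a complete epoch each $g_i$ falls by at least half of its slack at the start of the epoch, so $\sum_ig_i$ falls by at least 1. Moreover, $g_i\le g+2$ and $-2\le\sum_ig_i-4g\le4$. So over an interval containing $j$ complete epochs, $g$ falls by at least $(j-6)/4$.

The steps from $n$ to $n'$ contain at least $(T_{n'}-T_n)/B-2$ complete epochs. With $\kappa=1/(4B)$, we obtain
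$$\kappa(T_{n'}-T_n)-2\ \le\ g^n-g^{n'}\ \le\ 2(T_{n'}-T_n)\qquad(n\le n'\le\tau). \tag{4}$$
By symmetry, $\bar g$ rises within the same bounds, and $x_0^n\le\bar g^n$ for $n\le\tau$.

**4) The length of the race.** By (2), $y_0\ge-\ell$ at all steps. Together with (1), this gives $y_j\ge-K$ at all steps. In particular $x_N\ge-L-K$ on $Q_1$, so $g^n\ge-L-K$ for $n<\tau$. By (4) and symmetry, $\tau$ is finite and
$$T_\tau\le4B(L+K+2)+1\le9BM,\qquad \bar g^\tau\le L+K+2. \tag{5}$$

On the other hand, $x_0^n\le2T_n$ for $n\le\tau$. Using (1), induction gives $x_j^n\le B+2T_n$ and $x_N^n\le B+2T_n-M/2$. Since $g^n\ge-2T_n$, the race cannot end until $4T_n>M/2-B$. Hence $T_\tau>M/10=10Bh$, and at least $9h$ epochs are complete by step $\tau$.

We will apply Lemma 2.1(iii) with $Z=3M$ and $i=9h$. Since $(3/4)^3<1/2$ and $3M\le2h^2\le2^h$, its bound is at most
$$2^N(3/4)^{9h}\cdot3M\le1. \tag{6}$$

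**5) The overshoot.** By symmetry, assume that $x_N^\tau>g^\tau$ on $Q_i$. On this path, for $n\le\tau$, define
$$b_j^n=\bar g^\tau+2-\kappa(T_\tau-T_n+j),\qquad z_j^n=y_j^n-b_j^n .$$
By the mirror of (4), $y_0^n\le\bar g^n\le b_0^n$. So $z_0^n\le0$, and also $b_0^0\ge0$.

We have $b_{j-1}^n=b_j^n+\kappa$ and $b_j^{n+1}-b_j^n=\kappa(T_{n+1}-T_n)\ge\kappa\alpha_j^n$, where $\alpha_j^n$ is the step size of $x_j$. It follows that
$$z_j^{n+1}\le(1-\alpha_j^n)z_j^n+\alpha_j^nz_{j-1}^n .$$
Initially $z_j^0\le B+w^0(Q_i)+\kappa N\le3M$. Lemma 2.1(iii) and (6) give $z_N^\tau\le1$, and therefore
$$g^\tau+L<y_N^\tau\le\bar g^\tau+3-\kappa N .$$
Since $\kappa N\ge100K-1$, we conclude that
$$\bar g^\tau-g^\tau>L+100K-4. \tag{7}$$

**6) The latch closes.** Arrange the left bundle prices in $4\ell$ layers, following the backward prices from $u$ to $s$ and then the forward prices from $s$ to $u$. Let the two prices $p_{u,e}$ on $Q_1,Q_2$ form layer $4\ell+1$.

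Before step $\tau$, the targets in layer 1 equal $g$, by (3). Each target in a later layer is at most the maximum of the preceding layer. By (4), $g$ falls by at most $2B$ per epoch. Applying Lemma 2.1(ii) to one layer at a time shows that layer $j$ is at most $g+\ell+6Bj$ up to step $\tau$. Thus, at step $\tau$,
$$\max\mathcal R\le\lambda:=g^\tau+31K,\qquad\min\mathcal R'\ge\lambda':=\bar g^\tau-31K .$$
By (2), these inequalities hold forever after. By (7), $\lambda'-\lambda>L+34K$.

**7) The estimates on $Q_2$.** From step $\tau$ on, $y_0\ge\lambda'$. At step $\tau$ we have $\lambda'-y_j\le\bar g^\tau+K\le3M$, by (5). Apply Lemma 2.1(iii) to $\lambda'-y_j$. After $9h$ further complete epochs, $y_j\ge\lambda'-1$ for all $j$. From then on, this bound and its mirror persist under any step sizes.

For $e=(a,b)\in Q_2$, these two bounds read
$$p_{b,e}\ge\lambda'-1-w^0(Q_2[b,v]),\qquad p_{a,e}\le\lambda+1+w^0(Q_2[u,a]).$$
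Hence
$$\beta_e\le L+2K+\lambda-\lambda'+2<-30K .$$
On the original clock, this holds from a time at most $B+9BM+(9h+1)B<5BW$. No epoch after that time has been used.

**8) The actual run.** By Lemma 2.1(i), the prices of the run in the theorem differ from those of the reset run by at most $K+B+\delta T_n$. So when $\delta T_n\le10K$, the two values of $\beta_e$ differ by at most $\delta+2(K+B+10K)<30K$. Thus $\beta_e<0$ for every $e\in Q_2$. ■

*Proof of Theorem 1.2(a):* In each bundle, raise the weight of every edge on two of the three paths to $1+\epsilon/\ell$. The shortest path is now unique, has weight $W$, and avoids $Q_2$. The gap is $\epsilon$, and $w_{min}=1$.

Theorem 3.1 with $\delta=\epsilon/\ell$ shows that the estimates on $Q_2$ are wrong whenever
$$5BW\le T_n\le10B\ell^2/\epsilon .$$
The hypothesis on $\ell/\epsilon$ makes the upper end at least $6BW$. The clock tends to infinity in increments of at most 1. So some step in this range has
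$$T_n\ge9B\ell^2/\epsilon\ge3\cdot10^{-9}\,W^2/(B^5\epsilon). \qquad ■$$

The errors in this instance are not confined to nearly optimal paths. Every s-t path through $Q_2$ has weight at least $(1+\Omega(B^{-2}))W$. Also, if $\delta=0$ then nine paths are tied, and every $B$-fair run selects $Q_2$ forever although none of the nine uses it.

### A. The Matching Upper Bound

The proof uses the residual graph, as in [2], with a potential in place of the computation tree.

*Proof of Theorem 1.2(b):* Put $\gamma=\min(\epsilon,w_{min})$ and $\mu=\gamma w_{min}/(3W)$. In the residual graph, an edge of $P^*$ is reversed and has cost $r_e=-w_e$. Every other edge keeps its direction and has cost $r_e=w_e$.

Let $C$ be a simple residual cycle. Switching $P^*$ along $C$ gives either another s-t path, possibly together with cycles, or $P^*$ together with at least one cycle. Thus $r(C)\ge\gamma$. Also $r(C)\ge|C|w_{min}-2W$. Since $\gamma\le W$, these bounds give
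$$|C|w_{min}\le r(C)+2W\le3Wr(C)/\gamma .$$
So the costs $r-\mu$ have no negative cycle.

Under these costs only the edges of $P^*$ are negative, and their total is at least $-2W$. Let $\pi_a$ be $W$ plus the least cost of a residual path ending at $a$, allowing the empty path. Then $|\pi_a|\le W$, and
$$r_e+\pi_a-\pi_b\ge\mu\quad\text{for each residual arc }e\text{ from }a\text{ to }b. \tag{8}$$

For such an arc, call $p_{a,e},q_{b,e}$ *upper* prices and $p_{b,e},q_{a,e}$ *lower* prices. The *margin* of a price $x$ at a vertex $a$ is $x-\pi_a$ if $x$ is upper, and $\pi_a-x$ if it is lower.

Exactly $k_a$ residual arcs enter $a$. So the target of an upper $p_{a,e}$ is computed from a list containing $k_a$ upper prices, and it is at least the smallest of them. The list for a lower $p_{a,e}$ contains only $k_a-1$ upper prices, so its target is at most the largest lower price in the list. In both cases, the margin of the target is at least the least margin of a $q$-price. This includes infinite targets, whose margin is $+\infty$. By (8), the margin of a $q$-target is at least $\mu$ plus the margin of the $p$-price from which it is computed.

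Now subtract $\mu/2$ from the margin of every $q$-price. Every target then has margin at least $\mu/2$ above the current minimum. The minimum starts at no less than $-W-\mu/2$ and never falls. By halving, it rises by at least $\mu/4$ in each epoch. So all margins are nonnegative after
$$\lceil4W/\mu\rceil+2\le15W^2/(\gamma w_{min})$$
epochs. From then on, (8) gives $r_e+p_{a,e}-p_{b,e}\ge\mu$ on every residual arc. This quantity is $\beta_e$ for $e\notin P^*$ and $-\beta_e$ for $e\in P^*$. ■

### B. Random Update Order

A *random sweep* updates every price once, without damping, one at a time and in uniformly random order. Different sweeps may use the same order or independent orders.

***Corollary** 3.2:* Take the weights from the proof of Theorem 1.2(a), with $B=\lceil\log_2\ell\rceil$ and $0<\epsilon\le1$. After
$$S=\lfloor5\ell^2/\epsilon\rfloor=\Omega\!\left(\frac{W^2}{\epsilon\log^6W}\right)$$
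random sweeps, all estimates on $Q_2$ are wrong with probability $1-o(1)$ as $\ell\to\infty$, uniformly in $\epsilon$.

*Proof:* Say that two prices conflict if the target of one reads the other. There are $m=O(B^2\ell)$ prices, and each conflicts with at most 7 others.

In a given sweep, define the level of a price as the greatest number of prices in a chain of conflicts that ends at it and is increasing in the sweep order. Updating the levels one after another, each in a single step, reproduces the sweep. A sweep with at most $B$ levels is therefore an epoch. A sweep has more than $B$ levels with probability at most
$$\rho=m7^B/(B+1)!=\ell^{-\omega(1)} .$$

With probability at least $1-5BW\rho$, the first $5BW$ sweeps are all epochs, and they bring the clock to at least $5BW$. Among the first $S$ sweeps, those with more than $B$ levels contribute at most $Sm\rho$ to the clock in expectation. By Markov's inequality, they contribute more than $SB$ with probability at most $m\rho$.

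For large $\ell$ we have $S\ge5BW$. So with probability $1-o(1)$, the clock after $S$ sweeps lies between $5BW$ and $2SB\le10B\ell^2/\epsilon$. Theorem 3.1 now applies. ■

## IV. Single Cycles

The first example adapts the cycle constructions of [4] and [5]. It determines the leading constant in [1] and shows why such examples do not give Theorem 1.2.

***Proposition** 4.1:* Let $h\ge3$ be odd and $0<\epsilon\le1$. Join $s$ to $t$ by two internally disjoint paths of $h$ edges, one with edge weights 1 and the other with edge weights $1+\epsilon/h$. The bound of [1] is then $h^2/\epsilon+h$. Plain min-sum is wrong at some iteration $n\ge h^2/\epsilon-2h$. With all step sizes equal to $1/2$, min-sum is correct after $O(h^2\log(h/\epsilon))$ steps.

*Proof:* Every vertex has degree 2 and $k_a=1$, so it passes each incoming price to its other edge. After $n$ plain iterations, $\beta_e$ is the signed weight of the walk of $2n+1$ edges around the cycle that is centered at $e$ and directed along $e$.

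Let $e$ be the middle edge of the heavier path. Let $k$ be the largest odd integer below $h/\epsilon$, and take $2n+1=(2k+1)h$. The walk crosses the heavier path forward $k$ times and the lighter path backward $k+1$ times. So $\beta_e=k\epsilon-h<0$, while $n\ge kh\ge h^2/\epsilon-2h$.

For the damped run, choose $\pi=O(h)$ so that (8) holds with equality for $\mu=\epsilon/(2h)$, and subtract $\pi_a$ from the prices at $a$. The upper prices form a ring of $4h$ numbers. In each step, each of them is averaged with its predecessor and receives a nonnegative increment. The lower prices form a similar ring with nonpositive increments.

The two rings have the same initial mean. Without the increments, the Euclidean distance of each ring from this mean shrinks by a factor $1-\Omega(h^{-2})$ per step. After $O(h^2\log(h/\epsilon))$ steps, the upper prices are thus above the mean minus $\mu/3$, and the lower prices are below the mean plus $\mu/3$. By (8), all estimates are then correct. ■

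The opposite separation also occurs. In the next example, damping makes min-sum display a feasible but wrong path for a long time.

***Proposition** 4.2:* Take an edge $e_0=(s,u)$ of weight $2+\epsilon$, a path $s\to a\to u$ with unit weights, and a path of four edges of weight $\epsilon$ from $u$ to $t$. For every $\epsilon>0$, plain min-sum is correct from step 62 on. For every constant step size $\alpha\in(0,1)$, there are $n_\alpha,c_\alpha>0$, independent of $\epsilon$, such that min-sum outputs the second best path at all steps $n_\alpha\le n\le c_\alpha/\epsilon$.

*Proof:* First let $\epsilon=0$. Add 2 to the prices at $s$ and 1 to the prices at $a$. The price that $u$ receives from the direction of $t$ is 0 through step 7 and $+\infty$ from step 8 on. From step 8 on, the four last edges are therefore selected.

The prices on the triangle form two sequences of six, each starting and ending at $u$. The first leaves $u$ along $e_0$ and is initially $(0,2,2,1,1,0)$. The second runs the other way and is initially $(0,1,1,2,2,0)$. Each entry has its predecessor as target, except for the first entry. In the first eight updates its target is 0, and afterwards its target is the last entry.

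Let $F$ be the distribution function of a binomial variable with parameters 8 and $\alpha$. At step 8, the sum of the first sequence exceeds that of the second by
$$F(4)+F(3)-F(2)-F(1),$$
which is positive for $0<\alpha<1$. After that, each sequence is an averaging ring and converges to its mean. So $\beta_{e_0}$ has a negative limit, and $\beta_{(s,a)},\beta_{(a,u)}$ have positive limits. For $\epsilon>0$, the same prices are infinite, and by Lemma 2.1(i) the finite ones change by at most $\epsilon n$. This proves the claim for $\alpha<1$.

For $\alpha=1$ and $\epsilon=0$, both sequences vanish at step 8. For $\epsilon>0$ they are therefore within $8\epsilon$ of 0 at that step. In every six later steps, each entry of the first falls by $\epsilon$ and each entry of the second rises by $\epsilon$. From step 62 on, the first is negative and the second is positive, so all estimates are correct. ■

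## V. Conclusion and Future Work

For $\epsilon\le w_{min}$, the order $W^2/(\epsilon w_{min})$ found in [1] is optimal among all $B$-fair runs of min-sum, for every fixed $B$. Damping can remove the oscillation on a single cycle, but no fair choice of step sizes prevents the overshoot in $G_{B,\ell}$ or undoes it quickly.

Our construction needs $W/w_{min}$ to be at least of order $B^3$, and our two bounds differ by a power of $B$. The lower bound does not cover schedules that leave some messages waiting for arbitrarily long, or sequential orders tailored to the instance. Some such restriction is to be expected. If only forward prices are updated and those leaving $s$ stay at 0, the targets at the other nonterminal vertices reduce to the Bellman-Ford recursion, which does not involve the gap. It remains open how large $B$ must be, as a function of $W/w_{min}$, before some $B$-fair run avoids the factor $1/\epsilon$ on every instance.
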